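# Imputing Random Matrix Networks on Abelian Cayley Graphs: The Recoverable Rank, up to Constants, for Every Set of Missing Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional imputation completes a family of matrices on a graph by minimizing the sum of the nuclear norms of its graph Fourier transform. How much rank can it tolerate when a given set of nodes is entirely missing? We answer this question up to absolute constants, for every Cayley graph of a finite abelian group and every observed set $S$. The spectral matrices are independent complex $n\times n$ matrices with uniformly random singular vectors, and $n\to\infty$ with the graph fixed. We define a *notch index* $\Theta(S)$, computable by second-order cone programming. Recovery is exact below rank $cn/\Theta(S)$ and fails above rank $Cn/\Theta(S)$. For example, observing a cube that fills a fraction $p$ of a torus supports relative rank of order $p^2$ in dimension one, $p/\log(1/p)$ in dimension two, and $p$ in each higher dimension.

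## 1. Introduction

Video frames, slices of a scan and user profiles can all be viewed as matrices attached to the nodes of a graph. Sun, Yan, Donoho and Boyd [1] called such data a matrix network. They observed that entirely missing matrices can be recovered when the graph Fourier transform has low rank, and they found a phase transition in experiments.

Their recovery guarantee depends only on coherence and on the average sampling rate $p$. For arbitrary missing nodes, no such guarantee can hold. Observe the even nodes of a cycle of even length $N$. The data determine only the sums $\hat A(k)+\hat A(k+N/2)$, so recovery is impossible, although $p=1/2$ and the transform is perfectly flat.

Now observe one odd node as well. Neither the coherence nor the order of $p$ changes. Yet we will see that the recoverable rank of a large random network becomes of order $nN^{-2/3}$. A theory of missing nodes must therefore identify which feature of the observed set matters.

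We identify it for abelian Cayley graphs, a class that includes cycles, periodic grids and hypercubes. For a fixed graph and large random spectral matrices, our contributions are the following.

We define an index of the observed set in terms of scalar filters. We prove exact recovery when the relative rank is below a constant times the reciprocal of the index. We prove failure above another constant multiple. The constants depend on neither the graph nor the set, and there are no logarithmic losses. Finally, we evaluate the index for contiguous, nearly periodic and pseudorandom sampling.

## 2. Related work

Dual certificates are the standard route to exact matrix completion [2, 3]. For Gaussian measurements the phase transition is known precisely [4, 5]. Convex demixing has a similar theory when the components are rotated independently in the whole ambient space [6]. In our problem the measurement map is deterministic and only forms scalar combinations of matrices.

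On a cycle, the objective is the tubal nuclear norm of a tensor. The guarantees in [7, 8, 9] for this norm and its variants use random entries or Gaussian measurements. They do not cover prescribed missing slices.

For sparse vectors, anisotropic sampling can shift the phase transition [10]. Chen et al. [11] recently gave a sufficient condition for deterministic Fourier sampling to have the Gaussian threshold. Consecutive and periodic samples violate their condition. We know of no earlier result with matching recovery and failure bounds for nuclear norm imputation from an arbitrary set of nodes.

Our recovery proof uses strong convergence of random matrices [12, 13] and a Haagerup inequality for free products. Lemma 1 is a case of the inequalities of Ricard and Xu [14]. The failure proof uses de la Vallée Poussin kernels and Bohr sets [15]. Lemma 6 is an elementary relative of the principle that bounded doubling persists across scales [16].

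## 3. Mathematical definitions

**Matrix network.** The nodes form an abelian group $\Gamma$ of order $N$. Its characters $\chi_k$, indexed by the dual group, diagonalize the Laplacian of every weighted Cayley graph on $\Gamma$. A matrix network is a map $A:\Gamma\to\mathbf C^{n\times n}$, with graph Fourier transform
$$\hat A(k)=N^{-1/2}\sum_s\chi_k(s)A(s).$$

**Random model.** The matrices $\hat A(k)$ are independent and have prescribed ranks. The law of each is invariant under left and right multiplication by unitary matrices. Products of complex Gaussian factors are an example. The nonzero singular values are otherwise arbitrary.

Let $U_k,V_k$ hold the left and right singular vectors, and put
$$E_k=U_kV_k^*,\qquad P_k=U_kU_k^*,\qquad Q_k=V_kV_k^*.$$

**Notation.** The letters $c,C$ denote positive absolute constants, whose values may change. "With high probability" means with probability tending to one as $n\to\infty$, with $\Gamma$ and the observed set fixed. For a probability measure $\mu$ on $\Gamma$, we write $\hat\mu(d)=\int\chi_d\,d\mu$.

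## 4. Completion problem with missing nodes

We observe $A(s)$ for $s$ in a nonempty set $S$, and nothing else. The sampling rate is $p=|S|/N$. The program of [1] is
$$\text{minimize }\sum_k\|\hat M(k)\|_*\quad\text{subject to }M(s)=A(s),\ s\in S.\tag{1}$$

Call a family $(Z_k)$ *admissible* if $Z_k=\sum_{s\in S}\chi_k(s)\Lambda_s$ for some matrices $\Lambda_s$. By convex duality, $\hat A$ solves (1) if and only if some admissible family satisfies
$$Z_kQ_k=P_kZ_k=E_k,\qquad \|Z_k\|\le1\qquad\text{for all }k.\tag{2}$$
We call such a family a *certificate*.

## 5. Exact recovery guarantee and its converse

A notch filter at a frequency $d\neq0$ is a weighting of $S$ with gain one at frequency $0$ and gain zero at $d$. The index measures how close all the notch filters can be to one well-spread averaging filter.

**Definition 5.1.** The *notch index* $\Theta(S)$ is the least $\Theta$ for which there are a probability measure $\mu$ on $S$ and functions $f_d:S\to\mathbf C$, $d\ne0$, such that
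$$\int f_d\,d\mu=0,\qquad\int(1+f_d)\chi_d\,d\mu=0,\tag{3}$$
$$N\mu(s)\le\Theta,\qquad\sum_{d\neq0}|f_d(s)|^2\le\Theta\qquad(s\in S).\tag{4}$$
If there is no such $\Theta$, we set $\Theta(S)=\infty$.

For fixed $\Theta$, this is a second-order cone feasibility problem in the variables $\mu$ and $\mu f_d$. Clearly $\Theta(S)\ge1/p$.

When $|\hat\mu(d)|<1$, the solution of (3) of least $L^2(\mu)$ norm is
$$f_d=-\hat\mu(d)\,\frac{\overline{\chi_d-\hat\mu(d)}}{1-|\hat\mu(d)|^2}.\tag{5}$$
An optimal $\mu$ therefore satisfies
$$\Theta(S)\ge\sum_{d\ne0}\frac{|\hat\mu(d)|^2}{1-|\hat\mu(d)|^2}=\sum_{t\ge1}\big(N\Pr[X_t=0]-1\big).\tag{6}$$
Here $X_t$ is the random walk whose steps are differences of two independent samples from $\mu$. Thus a small index requires a walk on the observed set with few excess returns.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Fix a finite abelian group $\Gamma$, a nonempty $S\subseteq\Gamma$ and $\rho\in(0,1]$. Let $A$ follow the random model, and let $n\to\infty$.*

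*(a) If $\rho\,\Theta(S)\le c$ and every $\hat A(k)$ has rank at most $\rho n$, then with high probability $\hat A$ is the unique solution of (1).*

*(b) If $\rho\,\Theta(S)\ge C$ and every $\hat A(k)$ has rank at least $\rho n$, then with high probability $\hat A$ is not a solution of (1).*

**Proof sketch.** The full proof is in the appendix.

- The block $U_j^*Z_lV_k$ must equal $V_j^*V_k$ at $l=j$ and $U_j^*U_k$ at $l=k$. These values are unrelated, so a certificate must separate every pair of frequencies. This is the role of the notch filters.
- For (a), we solve the equations in (2) by a series of words in $P_k,E_k,Q_k$. Where $|\hat\mu|$ is near one, the norm constraint leaves very little margin. An exact factorization, identity (17), shows that the error is small relative to that margin.
- For (b), duality gives a seminorm in which most observed nodes lie in a unit ball. Their contribution to a certificate varies too slowly with the frequency. The remaining nodes are few, and the norm constraint limits their contribution.

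## 6. Sampling patterns

By Theorem 1, the recoverable relative rank is of order $1/\Theta(S)$. We evaluate it in four cases.

**Theorem 2.**

*(a) Pseudorandom sets. If $|\sum_{s\in S}\chi_d(s)|\le(1-\delta)|S|$ for all $d\ne0$, where $0<\delta\le 1$, then $1/p\le\Theta(S)\le1/(\delta^2p)$.*

*(b) Cubes. Let $S=\{0,\dots,\ell-1\}^D\subset\mathbf Z_L^D$ with $2\le\ell\le L/2$. With constants depending only on $D$,*
$$\Theta(S)\asymp\begin{cases}p^{-2},&D=1,\\ p^{-1}\log(1/p),&D=2,\\ p^{-1},&D\ge3.\end{cases}$$

*(c) Nearly periodic sets. If $S\subseteq\mathbf Z_N$, with $N$ even, consists of all even nodes and any $q\ge1$ odd nodes, then $\Theta(S)\asymp(N/q)^{2/3}$.*

*(d) Prime cycles. If $N$ is prime and $|S|\ge2$, then $\Theta(S)\le C/p^2$.*

Part (b) mirrors Pólya's recurrence theorem: a contiguous cube supports rank proportional to the sampling rate exactly in the transient dimensions. Part (d) says that, up to constants, consecutive frames are the worst pattern on a prime cycle.

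## 7. Discussion

All the transforms considered here have the smallest possible coherence, and their sampling patterns still behave very differently. The notch index gives a way to compare patterns before collecting data, through a convex program that does not involve $n$.

Theorem 1 locates the transition only up to constants, which we have not optimized. It treats whole nodes and noiseless data, and it gives no rate of convergence in $n$. Both proofs use the multiplication of characters. Finding the corresponding index for a general graph remains open.

# Appendix

## A. Norms of words

Suppose all ranks equal $r$, and $r/n\to\rho\in(0,1)$. Put $\mathring P_k=P_k-\rho I$ and $\mathring Q_k=Q_k-\rho I$. We call $\mathring P_k,E_k,\mathring Q_k$ the *letters of index $k$*. We use two known results.

**Fact 1** [12]. For each $*$-polynomial in the $E_k$ with fixed matrix coefficients, the norm and normalized trace converge in probability. The limits are those of the same polynomial in a $*$-free family, in a $C^*$-algebra with a faithful trace $\tau$.

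This applies because $E_k$ is distributed as a fixed projection multiplied on both sides by independent Haar unitaries. Each limiting letter $x$ satisfies $\tau(x)=0$, $\|x\|\le1$ and $\tau(x^*x)\le\rho$.

**Fact 2** [13]. Let $X_i,Y_j$ be finitely many independent normalized GUE matrices of the same size. Norms of polynomials in $X_i\otimes I$ and $I\otimes Y_j$ converge to the corresponding norms in the minimal tensor product of two free semicircular systems.

Such convergence extends to fixed matrix coefficients and to continuous functional calculus. Suppose $n=mr$ for a fixed integer $m\ge2$. Then $P_k$ is distributed as $G(G^*G)^{-1}G^*$, where $G$ is a column of $m$ square complex Gaussian blocks. The normalized matrix $G^*G$ stays bounded away from zero. The families $(P_k)$ and $(Q_k)$ are independent, so the conclusion of Fact 2 holds for $P_k\otimes I$ and $I\otimes Q_k^T$, with free projections as limits.

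Let $c(\mathbf k)$ be operators indexed by strings $\mathbf k=(k_1,\dots,k_t)$ with $k_i\neq k_{i+1}$. Define
$$[\![c]\!]^2=\max\Big\{\rho^t\sum_{\mathbf k}\|c(\mathbf k)\|^2,\ \ \max_{i,k}\ \rho^{t-1}\sum_{\mathbf k:\,k_i=k}\|c(\mathbf k)\|^2\Big\}.$$
We call these the *total* sum and the *pinned* sums.

**Lemma 1.** *If $x_{i,k}$ are limiting letters of index $k$, then*
$$\Big\|\sum c(\mathbf k)\otimes x_{1,k_1}\cdots x_{t,k_t}\Big\|\le(2t+1)[\![c]\!].$$
*For $t=1$, the norm is also at most*
$$\max\|c(k)\|+\sqrt\rho\,\Big\|\sum c(k)^*c(k)\Big\|^{1/2}+\sqrt\rho\,\Big\|\sum c(k)c(k)^*\Big\|^{1/2}.$$

*Proof.* On the free product Hilbert space, let $\Pi_k$ project onto the tensors that begin with index $k$. A centered element $x$ of index $k$ is the sum of
$$x^+=\Pi_kx\Pi_k^\perp,\qquad x^0=\Pi_kx\Pi_k,\qquad x^-=\Pi_k^\perp x\Pi_k.$$
Adjacent indices differ, so only the $2t+1$ patterns $+\cdots+-\cdots-$ and $+\cdots+0-\cdots-$ survive.

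Products of $i$ factors $x^+$ have norm at most $\rho^{i/2}$, and different index strings give orthogonal ranges. The same holds for adjoints of products of $x^-$. So each pattern factors as a row, a block matrix of coefficients, and a column. When there is a factor $x^0$, the middle matrix is a direct sum over the index of that factor. Bound each block matrix by the root sum of the squared norms of its blocks. For $t=1$, keep the exact row and column norms instead. ∎

## B. Proof of Theorem 1(a)

Let $\eta$ be a small absolute constant. Until Step 5, assume that all ranks equal $r$, that $n=mr$ for a fixed integer $m$, and that $\rho=1/m$ satisfies $\rho\Theta(S)\le\eta$. Put $\kappa=1/(1-\rho)\le2$. The constants $C$ do not depend on $\eta$. Constants $C_0$ may depend on all fixed data, but not on $n$ or on word length.

Take $\mu,f_d$ from Definition 5.1. Replacing $f_d$ by $(f_d+\bar f_{-d})/2$ preserves (3) and (4), so we may assume
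$$f_{-d}=\bar f_d.\tag{7}$$

For $f\in L^2(\mu)$, write $f[l]=\int f\chi_l\,d\mu$. Evaluation at $k$ is the inner product with the unit vector $e_k=\bar\chi_k$, and $e_k[l]=\hat\mu(l-k)$.

Let $J=\{k:|\hat\mu(k)|\ge1/2\}$ and $J'=J\setminus\{0\}$. For $k\in J$, define $\zeta_k,\xi_k,\epsilon_k$ by
$$e_k[0]=\zeta_k|\hat\mu(k)|,\qquad \xi_k=\bar\zeta_ke_k,\qquad\epsilon_k^2=\|1-\xi_k\|^2=2-2|\hat\mu(k)|.$$
For $d\in J'$, (3) gives $1/2\le|\int f_d(\bar\xi_d-1)\,d\mu|\le\epsilon_d\|f_d\|$. With (4) and Parseval's identity, this yields
$$\rho\sum_l|f[l]|^2\le\eta\|f\|^2,\qquad\rho|J|\le4\eta,\qquad\rho\sum_{d\in J'}\epsilon_d^{-2}\le4\eta.\tag{8}$$

### Step 1. A formal solution

A *word* of length $t$ is a product
$$w=\mathring P_{k_1}\cdots\mathring P_{k_{i-1}}E_{k_i}\mathring Q_{k_{i+1}}\cdots\mathring Q_{k_t}$$
with distinct adjacent indices. Its *ends* are $(k_1,k_t)$. Let $w^L,w^R,w^{LR}$ result from deleting the first letter, the last letter, or both.

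We define coefficients $a(w)\in L^2(\mu)$, with $a=0$ on any string that has lost its letter $E$. Start with
$$a(E_k)=e_k,\qquad a(\mathring P_jE_k)=a(E_k\mathring Q_j)=\kappa f_{j-k}e_k.$$
Let $\pi_{jk}$ be the orthogonal projection onto $\operatorname{span}(e_j,e_k)$. For a word of length at least three with ends $(j,k)$, put
$$a(w)=-\pi_{jk}\Sigma(w),\qquad\Sigma(w)=\kappa a(w^L)+\kappa a(w^R)+\kappa^2a(w^{LR}).\tag{9}$$
Every word of length at least two then satisfies
$$a(w)[j]=-\kappa a(w^L)[j],\qquad a(w)[k]=-\kappa a(w^R)[k].\tag{10}$$
For length two this is (3). For longer words, $\pi_{jk}$ preserves the values at $j$ and $k$, and two of the three terms of $\Sigma(w)$ cancel at each of these points by induction.

Our candidate is the admissible family
$$Z_l=\sum_wa(w)[l]\,w,\tag{11}$$
summed in order of length.

To compute $Z_kQ_k$, pair each word $w$ whose last index is not $k$ with $w\mathring Q_k$. Since $\mathring Q_kQ_k=\kappa^{-1}Q_k$, each pair cancels by (10). A word of length at least two that ends in $E_k$ has coefficient zero at $k$. Hence $Z_kQ_k=E_k$, and symmetrically $P_kZ_k=E_k$. Step 3 justifies this regrouping.

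### Step 2. Decay of the coefficients

Translating all indices by $k$ multiplies $a(w)$ by $\bar\chi_k$. Define
$$\mathsf A_t=\frac{\rho^{t-1}}N\sum_{|w|=t}\|a(w)\|^2,\qquad \mathsf B_t=\Big\|\rho^t\sum_{|w|=t}a(w)a(w)^*\Big\|.$$
By translation symmetry, $\mathsf A_t$ equals the sum of $\rho^{t-1}\|a(w)\|^2$ pinned at any position and any index. Orthogonality of characters makes the operator in $\mathsf B_t$ diagonal, so
$$\mathsf B_t=\max_s\ \rho^t\mu(s)\sum_{|w|=t}|a(w)(s)|^2.\tag{12}$$

**Lemma 2.** *We have $\mathsf A_t\le(C\eta)^{t-1}$ and $\mathsf B_t\le\eta(C\eta)^{t-1}$.*

*Proof.* For $t\le2$, use (4) and (12). For $t\ge3$ we prove
$$\frac{\rho^{t-1}}N\sum_{|w|=t}\|a(w)\|_\infty^2\le C\eta(\mathsf A_{t-1}+\mathsf B_{t-2}).\tag{13}$$
The left side bounds both $\mathsf A_t$ and $\mathsf B_t/\eta$, so the lemma follows by induction.

Suppose the ends satisfy $j-k\notin J$. The Gram matrix of $e_j,e_k$ is then well conditioned, and (10) gives
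$$\|a(w)\|_\infty\le C\big(|a(w^L)[j]|+|a(w^R)[k]|\big).$$
By (8), these words contribute at most $C\eta\mathsf A_{t-1}$.

For fixed ends with $j-k\in J$, (9) gives
$$\rho^{t-2}\sum_w\|a(w)\|^2\le C(\mathsf A_{t-1}+\mathsf B_{t-2}),$$
because $\pi_{jk}$ has rank at most two. On its range, $\|f\|_\infty^2\le4\epsilon_{j-k}^{-2}\|f\|^2$ if $j\ne k$, and $\|f\|_\infty=\|f\|$ if $j=k$. Summing over $j-k\in J$ and using (8) proves (13). ∎

### Step 3. Convergence for finite $n$

Let $Y^t_{jk}=\sum a(w)\otimes w$, summed over words of length $t$ with ends $(j,k)$. Given the projections, $Y^t_{jk}$ is linear in the family $(E_i)$.

**Lemma 3.** *There is an event $\Omega_n$ of high probability, determined by the projections, on which these linear maps have norm at most $C_02^{-t}$ for all $t$, with respect to Frobenius norms. Moreover,*
$$\mathbf E\big[1_{\Omega_n}\|Y^t_{jk}[l]\|\big]\le C_02^{-t}.$$

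*Proof.* Write the recursion using (9) when $j-k\in J$. Otherwise use the equivalent rule that $a(w)$ is the element of $\operatorname{span}(e_j,e_k)$ with the values (10). For $t\ge3$, this gives
$$(Y^{t-1},Y^t)=\mathcal T(Y^{t-2},Y^{t-1}).$$
Here $\mathcal T$ is a fixed polynomial, with matrix coefficients, in left multiplication by the $\mathring P_j$ and right multiplication by the $\mathring Q_k$.

Each entry of $\mathcal T^u$ has the form $Y\mapsto\sum c(v,v')\,vYv'$. The strings $v$ and $v'$ consist of letters $\mathring P$ and $\mathring Q$ respectively, have distinct adjacent indices, and have total length within one of $u$.

These coefficients come from the same recursion with a different start. Replace the letter $E$ by a formal symbol of length one or two, with prescribed ends and coefficient, and include its $N$ translates as distinct symbols. The proof of (13) used only the two recursion rules and translation symmetry, so it applies again. Therefore
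$$\sum\rho^{|v|+|v'|}|c(v,v')|^2\le C_0(C\eta)^u.$$

Apply Lemma 1 in each tensor factor. The limiting norm of $\mathcal T^u$ is at most $C_0(u+1)^3(C\eta)^{u/2}$, which is less than $2^{-u-1}$ for some fixed $u$. By Fact 2, the event $\Omega_n=\{\|\mathcal T^u\|\le2^{-u}\}$ has high probability. Since $\|\mathcal T\|\le C_0$, submultiplicativity proves the first claim.

Conditionally on the projections, $E_i=U_iO_iV_i^*$ for fixed frames and independent Haar unitaries $O_i$ of size $r$. For unit vectors $x,y$, the variable $x^*Y^t_{jk}[l]y$ is a centered linear functional of $(O_i)$. On $\Omega_n$ it is subgaussian with scale $C_02^{-t}/\sqrt r$. A net of size $e^{Cn}$ proves the second claim, since $n/r$ is fixed. ∎

Thus (11) converges on $\Omega_n$ and satisfies the equations in (2) exactly.

Every series in Step 4 is built from the $Y^t_{jk}[l]$ by fixed linear combinations, multiplication by projections, and shifts of $t$ by at most two. By Lemma 3, its tail is small in probability, uniformly in $n$. Fact 1 applies to each finite initial part. Hence the norm of the series is at most the sum of the limiting norms of its terms, plus $o(1)$ in probability.

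### Step 4. The norm constraint

By translation symmetry it suffices to treat $Z=Z_0$. With blocks indexed by $k\in J$, put
$$U=[\zeta_kU_k],\qquad V=[V_k],\qquad D=\operatorname{diag}(\epsilon_kI_r),\qquad G=I-D^2/2.$$
Each of $U,V$ is distributed as an $n\times r|J|$ Gaussian matrix with every block orthonormalized. Since $r|J|\le4\eta n$, their singular values lie in $[1/2,2]$ with high probability.

**Lemma 4.** *With high probability there are matrices $X,X',W$, each of norm at most $C\sqrt\eta$, such that*
$$\|Z-UGV^*\|\le\tfrac12+C\sqrt\eta,\tag{14}$$
$$ZV=UG+XD,\qquad Z^*U=VG+X'D,\tag{15}$$
$$U^*U+V^*V-U^*ZV-V^*Z^*U=D(I+W)D.\tag{16}$$

*Proof.* We will also apply Lemma 1 to words whose first letter is $P_j$ with $j\in J$, or whose last letter is $Q_k$ with $k\in J$. To do so, expand $P_j=\mathring P_j+\rho I$ and use $|\rho\sum_{j\in J}c_j|^2\le\rho\sum_j|c_j|^2$. This costs at most a factor of four.

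There are $t$ positions for the letter $E$. Consequently, a series over lengths $t\ge2$ has norm at most $C\sqrt\eta$ if its total and pinned sums are at most $(C\eta)^{t-1}$. When an end index is restricted to $J$, the pinned sums already bound the total sum.

*Proof of (14).* The words of length one with index in $J$ sum to $UGV^*$. Those with index outside $J$ have limiting norm at most $1/2+2\sqrt\eta$, by the second part of Lemma 1. For $t\ge2$, the total and pinned sums are at most $\mathsf B_t$ and $\mathsf A_t$.

*Proof of (15).* The block $k=0$ holds with $X_0=0$. The other blocks are determined by
$$XV^*=\sum_{k\in J'}\epsilon_k^{-1}\big(ZQ_k-e_k[0]E_k\big).$$
Regroup as in Step 1. A word $w$ of length $t\ge2$ with last index $k$, with a final $\mathring Q_k$ replaced by $Q_k$, has as its coefficient a bounded multiple of
$$\epsilon_k^{-1}\big(a(w)+\kappa a(w^R)\big)[0].$$
The function in parentheses vanishes at $k$. So this number is its image under the functional $f\mapsto(f[0]-\zeta_kf[k])/\epsilon_k$, which has norm one.

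The term $a(w)$ contributes at most $C\mathsf A_t$ to each pinned sum. The term $a(w^R)$ contributes at most $C\mathsf B_{t-1}$ if the last position is pinned, and at most $C\rho|J|\mathsf A_{t-1}$ otherwise. Lemma 2 gives $\|X\|\le C\sqrt\eta$. The argument for $X'$ is symmetric.

*Proof of (16).* Row and column $0$ of the left side vanish by the equations in (2). Fix $j,k\in J'$. Regrouping at both ends gives
$$P_jZQ_k=\sum_w\kappa^{-e(w)}\big(a(w)+\Sigma(w)\big)[0]\ \widetilde w.$$
The sum is over words with ends $(j,k)$, and $e(w)$ counts the end letters other than $E$. The word $\widetilde w$ has those letters replaced by $P_j$ or $Q_k$. We use the formula for $\Sigma$ in (9) at all lengths.

Words of length one, together with the diagonal blocks of $U^*U+V^*V$, give $D^2$.

For $j\ne k$, the words of length two give
$$\big((1+f_{j-k})e_k\big)[0]\,P_jE_k+\big((1+f_{k-j})e_j\big)[0]\,E_jQ_k.$$
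Combine these with the off-diagonal blocks of $U^*U+V^*V$. By (7), their contribution to block $(j,k)$ of (16) is $\omega_{jk}(U^*U)_{jk}+\bar\omega_{jk}(V^*V)_{jk}$, where
$$\omega_{jk}=1-\int(1+f_{j-k})(\xi_k+\bar\xi_j)\,d\mu=\int(1+f_{j-k})(1-\xi_k)(1-\bar\xi_j)\,d\mu.\tag{17}$$
The second equality follows from (3), because $\xi_k\bar\xi_j$ is a constant multiple of $\chi_{j-k}$. Cauchy–Schwarz and the pointwise bound (4) give
$$\rho\sum_{j\in J'\setminus\{k\}}\frac{|\omega_{jk}|^2}{\epsilon_j^2\epsilon_k^2}\le\frac{\rho}{\epsilon_k^2}\int\sum_{j\in J'\setminus\{k\}}|1+f_{j-k}|^2\,|1-\xi_k|^2\,d\mu\le C\eta.$$
The same holds for sums over $k$, since $\omega_{kj}=\bar\omega_{jk}$. Multiplying these parts of $W$ by $U$ on the left and $V^*$ on the right produces words $P_jE_k$ and $E_jQ_k$. So these parts have norm at most $C\sqrt\eta$.

For $t\ge3$, we have $a(w)+\Sigma(w)=(I-\pi_{jk})\Sigma(w)$. The distance from $e_0$ to $\operatorname{span}(e_j,e_k)$ is at most $\min(\epsilon_j,\epsilon_k)$. Thus the functional
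$$f\mapsto\big((I-\pi_{jk})f\big)[0]/(\epsilon_j\epsilon_k)$$
has squared norm at most $\gamma_{jk}=\min(\epsilon_j^{-2},\epsilon_k^{-2})$. By (8), the row and column sums of $\rho\gamma$ are at most $4\eta$.

A sum pinned at an end is therefore at most $C\eta(\mathsf A_{t-1}+\mathsf B_{t-2})$. A sum pinned at an interior position is at most $C\eta\mathsf A_{t-1}+C\eta^2\mathsf A_{t-2}$. Both are at most $(C\eta)^{t-1}$. This bounds the remaining part of $W$ and its adjoint. ∎

Now put
$$F=\begin{pmatrix}I&-Z\\-Z^*&I\end{pmatrix},\qquad T=\begin{pmatrix}U\\V\end{pmatrix}.$$
Write an arbitrary vector as $T\alpha+z$, where $z=(x,y)$ is orthogonal to the range of $T$.

Then $U^*x=-V^*y$, so $x^*UGV^*y\le0$. By (14), $z^*Fz\ge(1/2-C\sqrt\eta)\|z\|^2$. By (15), $FT=TD^2/2-\binom{X}{X'}D$. Together with (16), these give
$$(T\alpha+z)^*F(T\alpha+z)\ge(1-C\sqrt\eta)\|D\alpha\|^2-C\sqrt\eta\,\|D\alpha\|\|z\|+(\tfrac12-C\sqrt\eta)\|z\|^2.$$
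For small $\eta$ this is nonnegative. It vanishes only when $z=0$ and $\alpha$ is supported on block $0$.

Consequently, with high probability, (2) holds and $\|Z_k-E_k\|<1$ for every $k$.

### Step 5. Uniqueness and general sizes

On this event, consider any target $\hat A(k)=U_kS_kV_k^*$ with $S_k\succeq0$. The certificate shows that it solves (1). If $\hat A+H$ is another solution, the strict inequality above forces $H_k=P_kH_kQ_k$.

Run the series (11) with $H_k$ in place of $E_k$. It converges on $\Omega_n$ and gives an admissible family $Z'$ with $Z'_kQ_k=H_k$. Since $H$ is orthogonal to every admissible family,
$$0=\sum_k\operatorname{tr}(Z_k'^*H_k)=\sum_k\|H_k\|_F^2.$$
So the solution is unique.

Finally, let $n$ be arbitrary, and let the ranks satisfy $r_k\le\eta n/(4\Theta(S))$. Put $m=\lceil\Theta(S)/\eta\rceil$ and $r=\lceil n/m\rceil$, and apply the result in size $mr$.

The vectors $\alpha$ for which both $U_k\alpha$ and $V_k\alpha$ lie in the first $n$ coordinates form a space of dimension at least $r-2m$. For large $n$, this is at least $r_k$. Restrict $E_k$ to a uniformly random $r_k$-dimensional subspace of that space.

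The resulting partial isometries on $\mathbf C^n$ are independent and invariant under left and right unitaries. They can therefore be coupled to equal the polar factors of the given network. Padded with zeros, that network is a target of the form just considered. Uniqueness in size $mr$ implies uniqueness in size $n$. ∎

## C. Proof of Theorem 1(b)

For weights $\lambda_d\ge0$ on the nonzero frequencies, define a subadditive seminorm on $\Gamma$, and its balls, by
$$|s|_\lambda=\Big(\sum_d\lambda_d^2|\chi_d(s)-1|^2\Big)^{1/2},\qquad B_R=\{s:|s|_\lambda\le R\}.$$
Translating $S$ changes neither $\Theta(S)$ nor the probability of recovery.

**Lemma 5.** *Let $0<b\le|S|/2$ and $0<\Theta'<\Theta(S)$. After translating $S$, there are weights $\lambda$, supported on at most $4N/b$ frequencies, such that $S'=S\setminus B_1$ satisfies*
$$|S'|<b,\qquad\sum_{s\in S'}|s|_\lambda\le b,\qquad\sum_d\lambda_d\ge\tfrac12\sqrt{\Theta'}-\sqrt{N/b}.$$

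*Proof.* If $\Theta'<N/b$, take $\lambda=0$. Otherwise, (4) with the value $\Theta'$ defines a nonempty compact convex set in the variables $(\mu,\mu f)$, on which (3) has no solution.

Separate the image of this set under (3) from zero, and minimize over $f$. We obtain $\alpha_d,\beta_d\in\mathbf C$ such that
$$\operatorname{Re}\sum_{d\ne0}\beta_d\hat\mu(d)>\sqrt{\Theta'}\int\varphi\,d\mu,\qquad\varphi(s)=\Big(\sum_{d\neq0}|\beta_d\chi_d(s)-\alpha_d|^2\Big)^{1/2},$$
for every probability measure $\mu\le1/b$ on $S$.

Fix such a $\mu$ maximizing $\int\varphi\,d\mu$, and scale so that the left side equals $\sqrt{\Theta'}$. Every probability measure on $S$ bounded by $1/b$ now gives $\varphi$ a mean below one. Hence $\{s\in S:\varphi(s)>1\}$ has fewer than $b$ points, and $\varphi$ sums to at most $b$ on it.

If $|\hat\mu(d)|<1/2$, testing against $1$ and $\bar\chi_d$ gives $\int|\beta_d\chi_d-\alpha_d|\,d\mu\ge|\beta_d|/2$. By Minkowski's inequality, these $\beta_d$ have $\ell_2$ norm at most $2$. Since $\sum|\hat\mu(d)|^2\le N/b$, they contribute at most $2\sqrt{N/b}$ to the left side.

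There are at most $4N/b$ other frequencies. Set $\lambda_d=|\beta_d|/2$ on those, and zero elsewhere. If $s_0$ minimizes $\varphi$ on $S$, then $|s-s_0|_\lambda\le\varphi(s)$ for $s\in S$. Translate $s_0$ to zero. ∎

The next lemma discards a controlled part of $\lambda$ in exchange for bounded doubling.

**Lemma 6.** *There are a set $J_*$ of frequencies and symmetric sets $0\in B\subseteq B'\subseteq\Gamma$ such that $B_1+B\subseteq B'$, $|B'|\le C|B|$, and $|s|_{\lambda1_{J_*}}\le4$ on $B'$. Moreover,*
$$\sum_{d\notin J_*}\lambda_d\le|\operatorname{supp}\lambda|^{1/2}+C\sqrt{N/|B_1|}.$$

*Proof.* All radii below are powers of two. Let $R_0\ge2^{16}$ be the least radius such that
$$|B_R|\ge(R/R_0)^3|B_{R_0}|\qquad\text{for }2^{-16}R_0\le R\le R_0.$$
It exists because $\Gamma$ is finite. Minimality and induction give
$$|B_R|\ge2^{-48}R^3|B_1|\qquad(1\le R<R_0).\tag{18}$$
Put $v=|B_{R_0}|$, $\theta=2^{-11}$ and $h(s)=(1-|s|_\lambda/R_0)_+$. With $\hat h(d)=\sum_s h(s)\chi_d(s)$, define
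$$J_*=\{d:|\hat h(d)|\ge\theta v\}.$$

*The discarded weight.* Let $J_R$ consist of the $d$ for which $\operatorname{Re}\chi_d$ has average at least $1/2$ on $B_R$. Parseval's identity and averaging of $|s|_\lambda^2$ give
$$|J_R|\le4N/|B_R|,\qquad\sum_{d\notin J_R}\lambda_d^2\le R^2.\tag{19}$$
Since $\sum h\ge v/16$, averaging against $h$ likewise gives $\sum_{d\notin J_*}\lambda_d^2\le R_0^2$.

Classify each $d\notin J_*$ by the first of $J_1,J_2,\dots,J_{R_0/2},J_*$ that omits it. Cauchy–Schwarz gives
$$\sum_{d\notin J_*}\lambda_d\le|\operatorname{supp}\lambda|^{1/2}+\sum_{1\le R<R_0}4R\sqrt{N/|B_R|}.\tag{20}$$
By (18), this is the required bound.

*A Bohr set.* On $B_{R_0/4}$ we have $h*h\ge\frac38|B_{R_0/4}|$, and $|B_{R_0/4}|\ge v/64$. Therefore
$$2\theta^2v^3\le\|h*h\|_2^2=\frac1N\sum_d|\hat h(d)|^4\le\theta^2v^3+\frac{|J_*|v^4}N.$$
Thus $|J_*|\ge\theta^2N/v$. By Parseval's identity for $\sum_{d\in J_*}\chi_d$, the set
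$$\mathcal B=\{s:|\arg\chi_d(s)|\le1\text{ for all }d\in J_*\}$$
has at most $4N/|J_*|\le Cv$ points.

*Doubling.* Translation by $s$ changes $h$ by at most $2v|s|_\lambda/R_0$ in $\ell_1$. Hence $|\chi_d(s)-1|\le2|s|_\lambda/(\theta R_0)$ for $d\in J_*$. The symmetric subadditive function
$$\psi(s)=\max\Big\{\Big(\sum_{d\in J_*}\lambda_d^2|\arg\chi_d(s)|^2\Big)^{1/2},\ \frac{\theta R_0}2\max_{d\in J_*}|\arg\chi_d(s)|\Big\}$$
therefore satisfies $\psi(s)\le2|s|_\lambda$. Put $B=\{\psi\le2\}$ and $B'=\{\psi\le4\}$. It remains to compare their sizes.

Choose a maximal set $s_1,\dots,s_q\in B'$ with pairwise $\psi$-distances greater than $2$. Then $|B'|\le q|B|$.

Let $t=\theta R_0/16$, which is an integer. If $\psi(s)\le8$, multiplication by $t$ wraps no argument around the circle, so $\psi(ts)=t\psi(s)$. The sets $ts_i+B_{t/2}$ are consequently disjoint, and they lie in $\{\psi\le5t\}\subseteq\mathcal B$. Each has at least $2^{-48}v$ points, since $t/2=2^{-16}R_0$. Thus $q\le C$. ∎

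**Reductions.** A certificate remains a certificate when each $E_k$ is restricted to a random subspace. After halving $\rho$, we may thus assume that $\rho<1$ and that all ranks equal $r=\lfloor\rho n\rfloor$.

Write $\langle X,Y\rangle=n^{-1}\operatorname{tr}X^*Y$, with norm $|X|_2$. Write $\nabla_dZ_k=Z_{k+d}-Z_k$. The probabilistic estimates below hold on one event of high probability that does not depend on the certificate. Suppose a certificate $Z$, with coefficients $\Lambda_s$, exists on that event.

By Fact 1,
$$\Big|\frac1N\sum_k\overline{\chi_k(s)}E_k\Big|_2^2\longrightarrow\frac\rho N.\tag{21}$$
Also $\sum_s|\Lambda_s|_2^2\le1$. Hence $r/n=N^{-1}\sum_k\langle E_k,Z_k\rangle\le\sqrt{p\rho}+o(1)$, and we may assume $\rho\le p$.

Apply Lemma 5 with $b=\rho N/25$, and then Lemma 6, noting that $|B_1|\ge|S|/2$. Keep the sets $S',B,B'$, replace $\lambda$ by $\lambda1_{J_*}$, and write $|s|$ for the new seminorm. Then
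$$\rho|\operatorname{supp}\lambda|\le C,\qquad\sum_{s\in S'}|s|\le b,\qquad\sum_d\lambda_d\ge\tfrac12\sqrt{\Theta'}-C\rho^{-1/2}.\tag{22}$$
It suffices to prove $\sum\lambda_d\le C\rho^{-1/2}$, which contradicts (22) when $\rho\Theta'$ is large.

**Splitting the certificate.** Define functions of the frequency by
$$\alpha(l)=|B|^{-1/2}\sum_{s\in B'}\chi_l(s),\qquad\beta(l)=|B|^{-1/2}\sum_{s\in B}\chi_l(s),\qquad K=\alpha\beta.$$
Norms of these functions use the uniform probability measure. Put
$$Z^0_k=\frac1N\sum_lK(k-l)Z_l,\qquad Z^1=Z-Z^0.$$
The Fourier multiplier of $K$ is $1_{B'}*1_B/|B|$, which equals one on $S\setminus S'$. Thus $Z^1_k=\sum_{s\in S'}\chi_k(s)\Lambda^1_s$.

**The exceptional part has bounded energy.** We claim that
$$x^2:=\sum_{s\in S'}|s|\,|\Lambda_s^1|_2^2\le C.\tag{23}$$

The function $e^{-t|s|^2}$ is the Fourier transform of a symmetric compound Poisson law on the frequencies. The formula $|s|=c\int_0^\infty(1-e^{-t|s|^2})t^{-3/2}dt$ therefore gives weights $\nu_j=\nu_{-j}\ge0$ with
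$$|s|=\sum_{j\neq0}\nu_j|\chi_j(s)-1|^2.$$
The operator $\mathcal L=-2\sum\nu_j\nabla_j$ has multiplier $|s|$. Define
$$\mathcal D(Z)=\frac1N\sum_{k,j}\nu_j|(\nabla_jZ_k)Q_k|_2^2.$$
Since $Z_{k+j}$ is a contraction, $|Z_{k+j}Q_k-E_k|_2^2\le-2\operatorname{Re}\langle E_k,\nabla_jZ_k\rangle$. Consequently,
$$\mathcal D(Z)\le\frac1N\sum_k\operatorname{Re}\langle E_k,\mathcal LZ_k\rangle.\tag{24}$$

By Parseval's identity and Lemma 6, each of
$$\|\alpha\|_2,\qquad\|\mathcal L\alpha\|_2,\qquad\sum_j\nu_j\|\nabla_j\alpha\|_2^2,\qquad\sum_d\lambda_d^2\|\nabla_d\alpha\|_2^2\tag{25}$$
is at most $C$, and the same holds for $\beta$. We have the product rules
$$\nabla_dK(l)=\beta(l)\nabla_d\alpha(l)+\alpha(l+d)\nabla_d\beta(l),\tag{26}$$
$$\mathcal LK=\beta\mathcal L\alpha+\alpha\mathcal L\beta-2\sum_j\nu_j\nabla_j\alpha\,\nabla_j\beta.$$
They give $\sum\nu_j\|\nabla_jK\|_1^2\le C$ and $\|\mathcal LK\|_1\le C$. Hence $\mathcal D(Z^0)\le C\rho$ and $\|\mathcal LZ^0_k\|\le C$.

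By (21) and (22), $Z^1$ contributes at most $C\sqrt{\rho b/N}\,x\le C\rho x$ to the right side of (24). Therefore
$$\mathcal D(Z^1)\le2\mathcal D(Z)+2\mathcal D(Z^0)\le C\rho(1+x).$$

For a lower bound, regard $\mathcal D(Z^1)$ as a quadratic form in the matrices $|s|^{1/2}\Lambda^1_s$, omitting those with $|s|=0$. Its operator is $N^{-1}\sum_kH_k\otimes Q_k$, with $Q_k$ acting on the right, where
$$H_k(s,s')=\frac{\overline{\chi_k(s)}\chi_k(s')}{\sqrt{|s||s'|}}\sum_j\nu_j\overline{(\chi_j(s)-1)}(\chi_j(s')-1).$$
Each $H_k$ is positive semidefinite with unit diagonal, so $\|H_k\|\le b$. Their average is $I$, so $\|\sum H_k^2\|\le bN$. Fact 1 and the second part of Lemma 1 give
$$\Big\|\frac1N\sum_kH_k\otimes\mathring Q_k\Big\|\le\frac bN+2\sqrt{\frac{\rho b}N}+o(1)<\frac\rho2.$$
Thus $\mathcal D(Z^1)\ge\rho x^2/2$, which proves (23).

**The pairwise mismatch.** Consider the linear functional
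$$\mathcal M(Z)=\frac1N\sum_{k,d}\lambda_d\langle P_kE_{k+d},\nabla_dZ_k\rangle.$$
By (2) and Fact 1, each inner product equals
$$\langle P_k,P_{k+d}\rangle-\langle E_{k+d},E_k\rangle=\rho^2+o(1).$$
Hence
$$\mathcal M(Z)=\rho^2\sum_d\lambda_d+o(1).\tag{27}$$

For $j\ne k$ and $j'\ne k'$, freeness also gives
$$\langle P_jE_k,P_{j'}E_{k'}\rangle\longrightarrow1_{k=k'}\big(\rho^3+1_{j=j'}\rho^2(1-\rho)\big).$$
By (22), every array supported on $k-j\in\operatorname{supp}\lambda$ then satisfies
$$\Big|\sum c_{jk}P_jE_k\Big|_2\le C\rho\Big(\sum|c_{jk}|^2\Big)^{1/2}.\tag{28}$$

Apply (28) to the matrix paired with each $\Lambda^1_s$. With (23), this yields
$$|\mathcal M(Z^1)|\le\frac{C\rho}{\sqrt N}\sum_{s\in S'}|s|\,|\Lambda^1_s|_2\le C\rho\sqrt{b/N}\,x\le C\rho^{3/2}.$$

For the other part,
$$\mathcal M(Z^0)=\frac1{N^2}\sum_{l,k,d}\lambda_d\nabla_dK(k-l)\,\langle P_kE_{k+d},Z_l\rangle.$$
Insert (26). In the first resulting sum, fix $(l,k)$ and sum over $d$. In the second, fix $(l,k+d)$ and sum over $d$.

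In both cases the matrix $X$ paired with $Z_l$ has rank at most $r$, so $|\langle X,Z_l\rangle|\le\sqrt\rho\,|X|_2$. Now (28), Cauchy–Schwarz and (25) give
$$|\mathcal M(Z^0)|\le C\rho^{3/2}\Big[\|\beta\|_2\Big(\sum_d\lambda_d^2\|\nabla_d\alpha\|_2^2\Big)^{1/2}+\|\alpha\|_2\Big(\sum_d\lambda_d^2\|\nabla_d\beta\|_2^2\Big)^{1/2}\Big]\le C\rho^{3/2}.$$

Comparison with (27) gives $\sum\lambda_d\le C\rho^{-1/2}$ for large $n$. By (22), $\rho\Theta'\le C$. If $\rho\Theta(S)$ exceeds a sufficiently large absolute constant, we can choose $\Theta'<\Theta(S)$ to violate this inequality. Then with high probability no certificate exists. ∎

## D. Proof of Theorem 2

*(a)* Take $\mu$ uniform on $S$ and use (5). Then $|f_d|\le|\hat\mu(d)|/\delta$, and $\sum|\hat\mu(d)|^2=1/p$.

*(b)* Constants in this part depend on $D$. Let $|d|$ be the least sup norm of a representative of $d$, and put $u_d=\min(1,\ell|d|/L)$.

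For uniform $\mu$, the transform $\hat\mu$ is a product of Dirichlet kernels, so $1-|\hat\mu(d)|^2\gtrsim u_d^2$. On $S$ we have $|\chi_d-\hat\mu(d)|\lesssim u_d$. Thus (5) gives
$$\Theta(S)\lesssim\frac1p+\sum_{0<|d|\le L/\ell}\Big(\frac L{\ell|d|}\Big)^2.$$

Conversely, every probability measure on $S$ satisfies $1-|\hat\mu(d)|^2\lesssim u_d^2$. So (6) gives the same sum as a lower bound, with $|d|$ restricted to a small constant multiple of $L/\ell$. Also $\Theta(S)\ge1/p$. Since $L/\ell=p^{-1/D}$, evaluating the sums proves the claim.

*(c)* Put $\epsilon=\frac12(q/N)^{1/3}$. Let $\mu$ spread mass $\epsilon$ uniformly on the observed odd nodes and mass $1-\epsilon$ uniformly on the even nodes. Then $N\max\mu\le C(N/q)^{2/3}$.

For $d\ne0,N/2$ we have $|\hat\mu(d)|\le1/2$, so the choice (5) contributes at most $4N\max\mu$ to the sum in (4). For $d=N/2$, let $1+f_d$ equal $1/(2\epsilon)$ on odd nodes and $1/(2-2\epsilon)$ on even nodes. This proves the upper bound.

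Conversely, the notch filter $\mu(1+f_{N/2})$ must have total weight $1/2$ on the odd nodes. By (4), $1/2\le(q\Theta/N)(1+\sqrt\Theta)$, which gives the lower bound.

*(d)* Apply Lemma 5 with $b=|S|/2$. Then $|B_1|>|S|/2$, so $|B_1|\ge2$. The Cauchy–Davenport theorem gives
$$|B_R|\ge\min\{N,R(|B_1|-1)+1\}\ge\min\{N,R|S|/4\}.$$
At the first dyadic $R\ge4/p$, the set $J_R$ in (19) is therefore $\{0\}$. The argument for (20) yields
$$\sum_d\lambda_d\le Cp^{-1/2}+C\sum_{\substack{1\le R<4/p\\R\text{ dyadic}}}\sqrt{R/p}\le C/p.$$
By Lemma 5, every $\Theta'<\Theta(S)$ is at most $C/p^2$. ∎
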